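\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title[Forward Euler almost never converges]{Forward-Euler discretization of the Ornstein--Uhlenbeck gradient flow almost never converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Li found an initial density from which forward Euler, applied to the Wasserstein gradient flow of the KL divergence against a Gaussian on the line, does not converge. We prove that the same happens for every smooth positive non-Gaussian density, at all but countably many step sizes. Exceptional step sizes can occur, but never for non-analytic densities or for nontrivial finite Gaussian mixtures.
\end{abstract}

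\maketitle

\smallskip
\noindent\textbf{Keywords.} Wasserstein gradient flow, forward Euler, analytic continuation

\section{Introduction}
Sampling from a probability measure $\gamma$ can be posed as the minimization of $F(\rho)=\KL(\rho\vert\gamma)$. Steepest descent of $F$ in the Wasserstein metric is the Fokker--Planck equation~\cite{JKO98,AGS08}
\begin{equation}\label{eqn:GF}
\partial_t\rho=\nabla\cdot\Big(\rho\nabla\ln\frac{\rd\rho}{\rd\gamma}\Big)\,,\tag{WGF}
\end{equation}
and the matching version of gradient descent is the forward-Euler scheme
\begin{equation}\label{eqn:FE}
\rho_{k+1}=(T_k)_\sharp\rho_k\,,\qquad T_k=\mathrm{Id}-h_k\nabla\ln\frac{\rd\rho_k}{\rd\gamma}\,.\tag{FE}
\end{equation}
We take $\gamma=\mathcal N(0,1)$ on $\R$. Then~\eqref{eqn:GF} is the Ornstein--Uhlenbeck flow, along which $F$ decays exponentially. We ask which initial data keep the property $F\to0$ under~\eqref{eqn:FE}.

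Gaussian data do: they stay Gaussian, and the scheme reduces to a recursion for the mean and variance, see Wibisono~\cite[Example~4]{W18}. On the other side, Xu and Li~\cite[Theorem~1]{XL24} constructed one datum with $F(\rho_k)>0.019$ for all $k$ and all $h_k\in(0,1)$. Its potential is not $\mathcal C^2$, and its first iterate is already discontinuous. Their later paper~\cite[Theorem~3.3]{XL25} has the same bound, and proposes a regularization of $F$. Both papers trace the failure to a loss of regularity: $T_k$ may fold, and each step uses up two derivatives. Counting derivatives says nothing about $\mathcal C^\infty$ data, and one could hope that these converge for small steps. Positive results for explicit schemes are indeed available under additional hypotheses of dissipativity and stability~\cite{CSS23} or of regularity~\cite{TCT26}.

We show that smoothness does not help. For a positive $\mathcal C^\infty$ initial density and a constant step $h\in(0,1)$, Theorem~\ref{thm:main} gives
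\[
F(\rho_k)\to0\ \text{ for uncountably many }h\quad\Longleftrightarrow\quad\rho_0\text{ is Gaussian}\,.
\]
Thus every non-Gaussian datum in this class is a counter-example, however close it is to $\gamma$. Theorem~\ref{thm:noexception} removes the countable set of exceptions for two large classes: densities that are not real-analytic, and entire densities of finite order, such as finite Gaussian mixtures. We also give two examples. The first replaces the datum of~\cite{XL24} by a smooth, strongly log-concave one and $0.019$ by any constant, still for arbitrary step sizes. The second shows that exceptional step sizes exist.

The proof reads the scheme as an infinite system of ODEs in the \emph{space} variable, in the way one classically solves the heat equation sideways~\cite{W75}. Convergence then forces the late iterates to be holomorphic on large discs. Each iterate is a rational function of $h$, so this property can be interpolated to $h=0$, where the iterate is the datum itself. Picard's theorem finishes the argument. Two further ideas are borrowed. Uncountability is combined with rational interpolation in algebraic versions of Hartogs' theorem~\cite{P78}, and poles are followed through a recursion in the singularity confinement test~\cite{GRP91}.

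In Section~\ref{sec:prelim} we set up the scheme and its Lagrangian form. Section~\ref{sec:main} contains the examples, followed by the general theorems.

\section{Basics and notations}\label{sec:prelim}

\subsection{Orbits of the scheme}
Let $\varphi$ and $\Phi$ be the density and distribution function of $\gamma$. Both are entire functions. We write $B_R=\{\xi\in\C:|\xi|<R\}$ and denote the density of $\rho_k$ by $p_k$. Step sizes always lie in $(0,1)$, and
\begin{equation}\label{eqn:T}
T_k(x)=(1-h_k)x-h_k\frac{p_k'(x)}{p_k(x)}\,.
\end{equation}

A probability measure is \emph{smooth} if it has a positive $\mathcal C^\infty$ density on $\R$. It is \emph{admissible} if it has a density that is locally absolutely continuous outside a finite set. For admissible $\rho_k$, formula~\eqref{eqn:T} makes sense $\rho_k$-a.e. The \emph{orbit} of $\rho_0$ is the sequence produced by~\eqref{eqn:FE}; it stops at the first iterate that is not admissible, if there is one. The orbit \emph{converges} if it never stops and $F(\rho_k)\to0$.

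This convention is generous to the scheme. Measures in the domain $D(|\partial F|)$ of the Wasserstein gradient have $W^{1,1}_{\rm loc}$ densities~\cite[Theorem~10.4.9]{AGS08}, so they are admissible. The discontinuous iterates in~\cite[Theorem~1]{XL24} are admissible too.

We will use the entropy inequality $\int f\,\rd\rho\le F(\rho)+\ln\int e^f\rd\gamma$ with $f=x^2/4$:
\begin{equation}\label{eqn:moment}
\int x^2\,\rd\rho\le4F(\rho)+2\ln2\,.
\end{equation}

\subsection{Folds of the pushforward map}
A critical point of $T_k$ makes the next density unbounded, as in~\cite[Example~1]{XL24}. We need to know that the orbit cannot recover afterwards.

\begin{proposition}\label{prop:fold}
Along any orbit:
\begin{itemize}
\item[(a)] If $\rho_{k+1}$ has finite second moment, so does $\rho_k$.
\item[(b)] If $\rho_k$ is smooth and $T_k'$ has no zero, then $T_k$ is an increasing diffeomorphism of $\R$ and $\rho_{k+1}$ is smooth.
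\item[(c)] If $\rho_k$ is smooth and $T_k'$ has a zero, then $F(\rho_j)=\infty$ for every iterate with $j\ge k+2$.
\end{itemize}
\end{proposition}

\begin{proof}
Drop the index $k$ and put $a=1-h$.

(a) The hypothesis says that $T\in L^2(\rho)$. Take $r>0$ to the right of the exceptional set of $p$, and let $\chi=\min(x,n)$ with $n>r$. Multiply $hp'=(ax-T)p$ by $\chi$ and integrate by parts:
\[
a\int_r^b\chi^2p\le a\int_r^bx\chi p\le\int_r^bT\chi p+hnp(b)\,.
\]
Let $b\to\infty$ along a sequence with $p(b)\to0$. Cauchy--Schwarz gives $a^2\int_r^\infty\chi^2p\le\int T^2p$. Now let $n\to\infty$. The left tail is treated in the same way.

(b) If $T$ were bounded above on $[0,\infty)$, then $(\ln p)'=(ax-T)/h\to+\infty$, contradicting integrability. Likewise $T$ is unbounded below on $(-\infty,0]$. Being monotone, $T$ is increasing and onto. The new density is $(p/T')\circ T^{-1}$.

(c) We may assume that $\rho_{k+1}$ is admissible, with density $q$. The argument in (b) shows that $T$ is not constant. So there is a bounded open interval $J$ on which $T'\ne0$, with an endpoint $x_*$ where $T'(x_*)=0$. We have $q\circ T\ge p/|T'|$ a.e.\ on $J$. Hence there is a bounded open interval $J'$ with endpoint $T(x_*)$ on which $q$ is locally absolutely continuous, $q\ge1$, and $q\to\infty$ at $T(x_*)$. Therefore
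\[
\int_{J'}\Big(\frac{q'}q\Big)^2q\ge\frac1{|J'|}\Big(\int_{J'}|(\ln q)'|\Big)^2=\infty\,.
\]
Thus $T_{k+1}\notin L^2(\rho_{k+1})$, that is, $\rho_{k+2}$ has infinite second moment. By (a) so do all later iterates, and~\eqref{eqn:moment} applies.
\end{proof}

\subsection{Lagrangian form}
Suppose that $\rho_0$ is smooth and no $T_k'$ vanishes. As is common for one-dimensional diffusions, we pass to quantiles. Let $X_k$ be the increasing diffeomorphism of $\R$ with $(X_k)_\sharp\gamma=\rho_k$, and set $w_k=1/X_k'$. Then $X_{k+1}=T_k\circ X_k$ and $p_k\circ X_k=\varphi w_k$. Taking the logarithmic derivative of the last identity gives
\begin{equation}\label{eqn:score}
(\ln p_k)'\circ X_k=w_k'-\xi w_k\,.
\end{equation}
So~\eqref{eqn:FE} becomes
\begin{equation}\label{eqn:rec}
X_{k+1}=(1-h_k)X_k+h_k\mathcal A[X_k]\,,\qquad\mathcal A[X]:=\frac{\xi}{X'}-\Big(\frac1{X'}\Big)'\,.
\end{equation}
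Solving for the highest derivative instead, we obtain the sideways system
\begin{equation}\label{eqn:side}
X_k'=\frac1{w_k}\,,\qquad w_k'=\xi w_k+\frac{(1-h_k)X_k-X_{k+1}}{h_k}\,,\qquad k\ge0\,.
\end{equation}
The target corresponds to $X_k=\xi$ and $w_k=1$.

For a Gaussian datum, $X_k=\mu_k+\sigma_k\xi$ with
\begin{equation}\label{eqn:gauss}
\mu_{k+1}=(1-h_k)\mu_k\,,\qquad\sigma_{k+1}=(1-h_k)\sigma_k+h_k/\sigma_k\,.
\end{equation}
This orbit converges whenever the $h_k$ stay in a compact subset of $(0,1)$. Indeed $\mu_k\to0$, and all $\sigma_k^{\pm1}$ lie between $\sigma_0$ and $1/\sigma_0$. On this interval $f(\sigma)=\sigma+1/\sigma$ is strongly convex, and $f(\sigma)=f(1/\sigma)$. Hence $f(\sigma_{k+1})\le f(\sigma_k)-c(\sigma_k-1/\sigma_k)^2$ for some $c>0$, and $\sigma_k\to1$.

\section{Counter-examples and their classification}\label{sec:main}
The examples in subsection~\ref{sec:examples} show the two extremes: a datum that fails for all step sizes, and a non-Gaussian datum that succeeds for a prescribed one. The main theorem is in subsection~\ref{sec:general}, and subsection~\ref{sec:noexception} sharpens it for two classes of data. Neither depends on the examples.

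\subsection{Examples}\label{sec:examples}

\subsubsection*{Example 1: No progress for any choice of step sizes}
Following~\cite{XL24}, we make $p_0$ proportional to $\varphi$ on an interval. Proposition~\ref{prop:fold} spares us the computation of the iterates, so the datum can be taken smooth.

\begin{proposition}\label{prop:ex1}
For all $M,\varepsilon>0$ there is a smooth $\rho_0=e^{-V_0}$, with $V_0''\ge1$ and $V_0''$ bounded, such that for every sequence $h_k\in(0,1)$, every iterate of the orbit satisfies
\[
F(\rho_k)>\max\{M,\,F(\rho_0)-\varepsilon\}\,.
\]
\end{proposition}

\begin{proof}
Let $\psi(t)=te^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. This function is smooth, and $\psi''(t)=t^{-3}e^{-1/t}$ is nonnegative and bounded on $t>0$. Choose $J=(-r,r)$ so that $g=\gamma(J)$ satisfies $\ln(1/g)>M+\varepsilon$. For $\lambda>0$ set
\[
p_0(x)=c\,\varphi(x)e^{-\lambda\psi(|x|-r)}\,.
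\]
The normalizing constant satisfies $1<c<1/g$, and $c\to1/g$ as $\lambda\to\infty$. Also $F(\rho_0)\le\ln c<\ln(1/g)$.

Suppose $\rho_k$ is smooth and $p_k=c\varphi$ on $J$. Then $T_k$ is the identity on $J$. If $T_k'$ has no zero, $\rho_{k+1}$ has the same two properties. Otherwise we still have $\rho_{k+1}(J)\ge cg$, and all later iterates have $F=\infty$. So every iterate has $F(\rho_k)=\infty$ or $\rho_k(J)\ge cg>g$. The data processing inequality for the partition $\{J,J^c\}$ gives
\[
F(\rho_k)\ge cg\ln c+(1-cg)\ln\frac{1-cg}{1-g}\,.
\]
For large $\lambda$ the right-hand side exceeds $\ln(1/g)-\varepsilon$.
\end{proof}

\subsubsection*{Example 2: Convergence at an exceptional step size}
A single step can turn a non-Gaussian datum into a Gaussian.

\begin{proposition}\label{prop:ex2}
For every $h\in(0,1)$ there is a smooth non-Gaussian $\rho_0$ with finite second moment for which $\rho_1$ is Gaussian. Its orbit with constant step $h$ converges.
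\end{proposition}

\begin{proof}
Put $a=1-h$, $Q=\Phi^{-1}$ and $I=\varphi\circ Q$ on $(0,1)$, so that $Q'=1/I$ and $I'=-Q$. Fix $\sigma>0$ with $a\sigma^2/h\ge200$ and let $s=a\sigma+h/\sigma$. For $b>0$ consider
\begin{equation}\label{eqn:shoot}
X'=1/P\,,\qquad hP'=aX-sQ\,,\qquad X(\tfrac12)=0\,,\quad P(\tfrac12)=b\,.
\end{equation}
For $b_*=I(\frac12)/\sigma$ the solution is $(\sigma Q,I/\sigma)$.

Every solution exists on $[\frac12,1)$ with $P>0$. Indeed, $hP+s\int_{1/2}^mQ$ is increasing in $m$, so $P$ has a limit $\beta\in[0,\infty]$ at the right endpoint $m_*\le1$ of the maximal interval. If $\beta>0$, then $X$ and $P$ are bounded, which forces $m_*=1$. If $\beta=0$ and $m_*<1$, then $P'\ge-C$ gives $P\le C(m_*-m)$. Then $X\to\infty$ and $P'>0$ near $m_*$, which is absurd.

We claim that $\beta=0$ for some $b\in(0,b_*)$. Suppose not. Since $Q$ is integrable, $(X,P)\in\mathcal C([\frac12,1])^2$ then depends continuously on $b\in(0,b_*)$. The difference $E=P-I/\sigma$ satisfies
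\[
E'=\frac ah(X-\sigma Q)\,,\qquad E''+\frac{a\sigma}{hPI}E=0\,,\qquad E(\tfrac12)<0<E(1)\,.
\]
Its zeros are simple, so their number $N$ is finite and locally constant in $b$, hence constant on $(0,b_*)$. We compute it at both ends.
\begin{itemize}
\item As $b\uparrow b_*$, the coefficient $a\sigma/(hPI)$ tends to $a\sigma^2/(hI^2)\ge400\pi>(10\pi)^2$, uniformly on $[\frac12,\frac34]$. Sturm comparison gives $N\ge2$.
\item Let $b\downarrow0$. From $h(\ln P)'\le aXX'$ we get $P\le be^{aX^2/2h}$. Hence $X(\frac58)\ge(8b)^{-1}e^{-aX(5/8)^2/2h}$, and $X(\frac58)\to\infty$. On $[\frac34,1]$ we have $hP\ge\frac a8X(\frac58)-sI(\frac12)$, so $E>0$ there for small $b$. At a zero of $E$ in $[\frac12,\frac34]$ we have $be^{aX^2/2h}\ge I(\frac34)/\sigma$. For small $b$ this implies $X>\sigma Q(\frac34)$, so $E'>0$ at every zero. Thus $N=1$.
\end{itemize}
This contradiction proves the claim.

For such $b$ we have $hP(m)=\int_m^1(sQ-aX)\le sI(m)$, so $X\ge hQ/s\to\infty$ as $m\to1$. Extend the solution of~\eqref{eqn:shoot} to $(0,1)$ by $X(1-m)=-X(m)$ and $P(1-m)=P(m)$. Then $X$ is a smooth diffeomorphism onto $\R$, and the image $\rho_0$ of Lebesgue measure under $X$ is smooth, with $p_0\circ X=P$ and $(\ln p_0)'\circ X=P'$. Therefore $T_0\circ X=aX-hP'=sQ$, and $\rho_1=\mathcal N(0,s^2)$. The second moment of $\rho_0$ is finite by Proposition~\ref{prop:fold}(a).

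If $\rho_0$ were Gaussian, its standard deviation would be $\tau=I(\frac12)/b>\sigma$, and~\eqref{eqn:gauss} would give $a\tau+h/\tau=s$. This is impossible, since $\tau\mapsto a\tau+h/\tau$ is strictly increasing on $[\sigma,\infty)$.
\end{proof}

\subsection{Failure of~\eqref{eqn:FE} for every smooth non-Gaussian datum}\label{sec:general}
The behavior in Example~2 is rare, because convergence is very restrictive in the complex plane. Below, an extension of $X_k$ means an extension of its germ at $\xi=0$.

\begin{proposition}\label{prop:holo}
Let $\rho_0$ be smooth and $\delta:=\inf_kh_k>0$. Suppose that the orbit never stops and $\limsup_kF(\rho_k)<\infty$. Then:
\begin{itemize}
\item[(a)] No $T_k'$ vanishes, and every $X_k$ is real-analytic on $\R$.
\end{itemize}
If the orbit converges, then in addition, for every $R>0$:
\begin{itemize}
\item[(b)] For all large $k$, $X_k$ extends holomorphically to $B_R$, and $X_k(\xi)\to\xi$ uniformly on $B_R$.
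\item[(c)] If $X_0$ extends meromorphically to $B_R$, then for every $k\ge0$, $X_k$ extends holomorphically to $B_R$ and $X_k'$ has no zero there.
\end{itemize}
\end{proposition}

We first deduce the main theorem. It allows a fixed schedule $(\theta_k)$; constant steps are the case $\theta_k=1$.

\begin{theorem}\label{thm:main}
Let $\rho_0$ have a positive $\mathcal C^\infty$ density on $\R$. Fix numbers $\theta_k\in(0,1]$ with $\inf_k\theta_k>0$, and let $H$ be the set of $h\in(0,1)$ for which the orbit with steps $h_k=h\theta_k$ converges. If $\rho_0$ is Gaussian, then $H=(0,1)$. Otherwise $H$ is at most countable.
\end{theorem}

\begin{proof}
The Gaussian case was treated after~\eqref{eqn:gauss}. Assume that $H$ is uncountable; we show that $\rho_0$ is Gaussian. For $h\in H$ write $X_k^h$ for the Lagrangian iterates, and put $X_k^0=X_0$. Note that $X_0$ does not depend on $h$.

\smallskip
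\emph{Step 1: the iterates are rational in $h$.} Let $\mathcal K$ be the field of germs of meromorphic functions at $\xi=0$. It contains all $X_k^h$, by Proposition~\ref{prop:holo}(a). Let $\mathcal K(t)$ be the field of rational functions of an indeterminate $t$ over $\mathcal K$, and extend $\rd/\rd\xi$ to it by $t'=0$. For $c\in\C$, the elements with no pole at $t=c$ form a ring closed under $\rd/\rd\xi$. Evaluation at $c$ commutes with $\rd/\rd\xi$, and an element with nonzero value at $c$ is invertible in this ring. Define
\[
Y_0=X_0\,,\qquad Y_{k+1}=(1-\theta_kt)Y_k+\theta_kt\,\mathcal A[Y_k]\,.
\]
Since $(X_k^c)'\ne0$, induction and~\eqref{eqn:rec} show that $Y_k\in\mathcal K(t)$ is well defined, has no pole in $H\cup\{0\}$, and
\[
Y_k(c)=X_k^c\qquad\text{for all }c\in H\cup\{0\}\,.
\]

\emph{Step 2: $X_0$ extends meromorphically to $\C$.} Fix $R>0$, and let $\mathcal L\subset\mathcal K$ be the subfield of germs that extend meromorphically to $B_R$. By Proposition~\ref{prop:holo}(b), $H$ is the union over $k$ of the sets $H_k=\{h\in H:X_k^h\in\mathcal L\}$. As $H$ is uncountable, some $H_K$ is infinite.

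Write $Y_K=N/D$ with coprime $N,D\in\mathcal K[t]$ of degree at most $n$. Then $D$ has no zero in $H\cup\{0\}$. Choose distinct $c_1,\dots,c_{2n+1}\in H_K$. The conditions
\[
\widetilde N(c_i)=Y_K(c_i)\,\widetilde D(c_i)\,,\qquad i=1,\dots,2n+1\,,
\]
are $2n+1$ homogeneous linear equations over $\mathcal L$ for the $2n+2$ coefficients of two polynomials of degree at most $n$. So they have a solution $(\widetilde N,\widetilde D)\ne(0,0)$ in $\mathcal L[t]^2$. The polynomial $\widetilde ND-N\widetilde D$ has degree at most $2n$ and vanishes at every $c_i$, hence $\widetilde ND=N\widetilde D$. After dividing $\widetilde N$ and $\widetilde D$ by a common power of $t$, we may assume that they do not both vanish at $t=0$. Evaluating at $t=0$ gives
\[
\widetilde N(0)=Y_K(0)\,\widetilde D(0)=X_0\,\widetilde D(0)\,.
\]
Thus $\widetilde D(0)\ne0$ and $X_0\in\mathcal L$. Since $R$ was arbitrary, the claim follows.

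\smallskip
\emph{Step 3: $\rho_0$ is Gaussian.} By Step~2 and Proposition~\ref{prop:holo}(c), $X_0$ and all $X_1^h$, $h\in H$, are entire with nowhere vanishing derivatives. Hence $W=(\mathcal A[X_0])'/X_0'$ is entire, and it does not depend on $h$. By~\eqref{eqn:rec},
\[
(X_1^h)'=X_0'\,\big(1-h\theta_0+h\theta_0W\big)\,.
\]
So $W$ omits the value $1-1/(h\theta_0)$ for every $h\in H$. By Picard's little theorem, an entire function that omits two values is constant. The entire extension of $X_0$ agrees with $X_0$ on all of $\R$ by real-analyticity, and there $W=-(\ln p_0)''\circ X_0$ by~\eqref{eqn:score}. Hence $(\ln p_0)''$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holo}]
By Proposition~\ref{prop:fold}(b) and (c), all iterates are smooth and no $T_k'$ vanishes, so~\eqref{eqn:side} holds.

\smallskip
\emph{Uniform bounds.} We claim that $X_k$, $w_k$, $1/w_k$ and $w_k'$ are bounded on each compact interval, uniformly in $k$. The constants $c,C>0$ below may depend on the interval but not on $k$.

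By~\eqref{eqn:moment} and Proposition~\ref{prop:fold}(a), the second moments of the $\rho_k$ are bounded. Chebyshev's inequality then bounds $X_k$. Next, by~\eqref{eqn:T},
\[
\sup p_k\le\int|p_k'|=\frac1{h_k}\int|T_k(x)-(1-h_k)x|\,\rd\rho_k\le\frac1\delta\int|x|\,\rd(\rho_{k+1}+\rho_k)\,.
\]
So $P_k:=\varphi w_k=p_k\circ X_k$ is bounded above. By~\eqref{eqn:side},
\[
|P_k'|=\varphi\,|(1-h_k)X_k-X_{k+1}|/h_k\le C\,.
\]
Using this on a slightly larger interval, we get
\[
X_k(\xi+1)-X_k(\xi)=\int_\xi^{\xi+1}\frac{\varphi}{P_k}\ge\int_0^1\frac{c\,\rd t}{P_k(\xi)+Ct}=\frac cC\ln\Big(1+\frac C{P_k(\xi)}\Big)\,.
\]
The left-hand side is bounded, so $P_k$ is bounded away from zero. This bounds $w_k$ and $1/w_k$, and~\eqref{eqn:side} bounds $w_k'$.

\smallskip
(a) Regard~\eqref{eqn:side} as an ODE for $u=(X_k,w_k)_{k\ge0}$ in the space $\ell^\infty$ of bounded complex sequences. By the bounds above, $u:\R\to\ell^\infty$ is locally Lipschitz. Fix $\xi_0\in\R$, and consider the ball about $u(\xi_0)$ of radius $\frac12\inf_kw_k(\xi_0)>0$. For $|\xi-\xi_0|\le1$, the right-hand side of~\eqref{eqn:side} is bounded and Lipschitz on this ball, because $h_k\ge\delta$. Each of its components is a holomorphic function of finitely many variables. The successive approximations starting from $u(\xi_0)$ therefore converge uniformly on a small complex disc about $\xi_0$, to a solution with holomorphic components. By Gr\"onwall's inequality, this solution equals $u$ for real $\xi$ near $\xi_0$.

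\smallskip
(b) By Pinsker's inequality $\rho_k\to\gamma$ in total variation, so $X_k(\xi)\to\xi$ for each real $\xi$. The functions $X_k'=1/w_k$ are equi-Lipschitz on compact intervals, hence $X_k'\to1$ as well. Set $y_k=X_k-\xi$ and $z_k=w_k-1$. Then
\[
\eta_K:=\sup_{k\ge K}\max\{|y_k(0)|,|z_k(0)|\}\longrightarrow0\qquad\text{as }K\to\infty\,.
\]
The tail $v=(y_k,z_k)_{k\ge K}$ solves the closed system
\[
y_k'=-\frac{z_k}{1+z_k}\,,\qquad z_k'=\xi z_k+\frac{(1-h_k)y_k-y_{k+1}}{h_k}\,,\qquad k\ge K\,.
\]
The right-hand side vanishes at $v=0$. For $\xi\in B_R$, it is Lipschitz on $\{\|v\|_\infty\le\frac12\}$ with constant $\Lambda=4+R+2/\delta$, which is independent of $K$. Take $K$ so large that $\eta_Ke^{\Lambda R}\le\frac14$, and run the successive approximations from $v(0)$, integrating along rays from $0$. By induction they are holomorphic on $B_R$ and have norm at most $\eta_Ke^{\Lambda|\xi|}$. The $n$-th increment has norm at most $\eta_K(\Lambda R)^n/n!$, so they converge uniformly on $B_R$. As in (a), the limit agrees with $v$ for real $\xi$ near $0$. Hence every $X_k$ with $k\ge K$ extends to $B_R$, with $|X_k(\xi)-\xi|\le\eta_Ke^{\Lambda R}$.

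\smallskip
(c) The recursion~\eqref{eqn:rec} extends every $X_k$ meromorphically to $B_R$. If $X_k$ has a pole at $\omega$, then $1/X_k'$ and $\mathcal A[X_k]$ are holomorphic at $\omega$. Since $h_k\ne1$, $X_{k+1}$ has a pole at $\omega$ too. The pole thus persists in all later iterates, contradicting (b). So every $X_k$ is holomorphic on $B_R$. If $X_k'$ had a zero of order $j\ge1$, then $\mathcal A[X_k]$, and with it $X_{k+1}$, would have a pole of order $j+1$. This has just been excluded.
\end{proof}

\subsection{Data with no exceptional step size}\label{sec:noexception}
For the following data, convergence fails for every sequence of steps bounded away from zero, including sequences chosen adaptively.

\begin{theorem}\label{thm:noexception}
Let $\rho_0$ be smooth and let $h_k\in(0,1)$ satisfy $\inf_kh_k>0$.
\begin{itemize}
\item[(a)] If $p_0$ is not real-analytic on $\R$, then the orbit stops or $\limsup_kF(\rho_k)=\infty$.
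\item[(b)] If $p_0$ is not Gaussian and extends to an entire function of finite order, then the orbit does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:holo}(a), since $p_0=(\varphi/X_0')\circ X_0^{-1}$.

For (b), suppose that the orbit converges. Let $\Xi=X_0^{-1}$ and $Z_k=X_k\circ\Xi$ on $\R$. From $Z_{k+1}=T_k\circ Z_k$ and $(p_k\circ Z_k)Z_k'=p_0$ we obtain
\begin{equation}\label{eqn:Z}
Z_0(x)=x\,,\qquad Z_{k+1}=(1-h_k)Z_k-\frac{h_k}{Z_k'}\Big(\frac{p_0'}{p_0}-\frac{Z_k''}{Z_k'}\Big)\,.
\end{equation}
Hence each $Z_k$ extends meromorphically to $\C$.

We first show that $\Xi$ extends to an entire function. Let $G$ be the entire extension of the distribution function of $\rho_0$, so that $\Phi\circ\Xi=G$ near the median $x_0=X_0(0)$. The set $\Sigma=G^{-1}(\{0,1\})$ is closed and discrete, and $x_0\notin\Sigma$. For $\operatorname{Re}\xi\ge0$,
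\[
|1-\Phi(\xi)|=\Big|\varphi(\xi)\int_0^\infty e^{-t\xi-t^2/2}\,\rd t\Big|\le2|\varphi(\xi)|\,.
\]
By symmetry, $\min\{|\Phi|,|1-\Phi|\}\le2|\varphi|$ on $\C$. Take a polygonal path in $\C\setminus\Sigma$ starting at $x_0$. As far as $\Xi$ can be continued along it,
\[
|\Xi'|=\frac{|p_0|}{|\varphi\circ\Xi|}\le\frac{2|p_0|}{\min\{|G|,|1-G|\}}\,,
\]
and the right-hand side is bounded on the path. So $\Xi$ has a finite limit at any point up to which it has been continued. Since $\Phi$ is locally invertible everywhere, $\Xi$ continues along the whole path.

This continuation is given by a finite chain of discs on which it takes values in some $B_R$. By Proposition~\ref{prop:holo}(b), for large $k$ the identity $Z_k=X_k\circ\Xi$ persists along the chain, and $\Xi=\lim_kZ_k$ on the last disc. The $Z_k$ are single-valued, so the continuation does not depend on the path. Thus $\Xi$ is holomorphic on $\C\setminus\Sigma$. If a point of $\Sigma$ were a pole or an essential singularity, the image under $\Xi$ of a small punctured disc about it would be dense in a neighborhood of $\infty$. Since $\Phi\circ\Xi=G$ is bounded on that disc, $\Phi$ would be bounded on $\C$, contradicting Liouville's theorem. So $\Xi$ is entire.

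Consequently, on any fixed disc about $x_0$, the function $Z_k=X_k\circ\Xi$ has no pole once $k$ is large. On the other hand, poles persist under~\eqref{eqn:Z}: at a pole of $Z_k$, the factor $1/Z_k'$ vanishes to order at least two, while the logarithmic derivatives have at most simple poles. Hence every $Z_k$ is entire.

Since $Z_1=(1-h_0)x-h_0p_0'/p_0$ is entire, $p_0$ has no complex zero. By Hadamard's factorization theorem, $p_0=e^{-V_0}$ for a polynomial $V_0$. By~\eqref{eqn:Z}, a zero of $Z_1'$ would be a pole of $Z_2$. So the polynomial $Z_1'=1-h_0+h_0V_0''$ has no zero and is constant. Then $p_0$ is Gaussian, a contradiction.
\end{proof}

Part (b) covers all non-Gaussian finite mixtures of Gaussians, and all densities $e^{-V_0}$ with $V_0$ a polynomial of degree greater than two. It also covers every non-Gaussian convolution $\mu*\mathcal N(0,s^2)$, whose density is entire and bounded by $Ce^{|z|^2/2s^2}$. In particular, it does not help to prepare a non-Gaussian density by running the exact flow~\eqref{eqn:GF} for a finite time before switching to~\eqref{eqn:FE}.

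An affine change of variables carries both theorems to any target $\mathcal N(\mu,\sigma^2)$, with steps in $(0,\sigma^2)$. They do not cover steps that tend to zero, for which we have only Proposition~\ref{prop:ex1}, and they exclude $F(\rho_k)\to0$ without bounding $\inf_kF(\rho_k)$ from below. We do not know whether the exceptional set in Theorem~\ref{thm:main} can be infinite, or what happens for non-product data in higher dimensions.

\end{document}
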